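# Evolution strategies with a shared noise table

Claude

*Autonomous unpublished manuscript*

## Abstract

We study evolution strategies that read their search directions as overlapping slices of one stored array of Gaussian numbers. Such shared noise tables are common in distributed implementations, whereas convergence theory assumes fresh independent directions. We determine the cost of this substitution. For a table with $N$ slices in dimension $d$, the worst-case long-run error on convex $L$-Lipschitz objectives over a ball of radius $R$ is $LR\min\{1,d/\sqrt N\}$, up to polylogarithmic factors. A nearly quadratic table is therefore necessary, although a nearly linear one suffices to estimate the gradient at any fixed point and to optimize smooth objectives. The lower bound concerns the actual iterates, uses an objective fixed before the table is drawn, and holds even when the method starts at the minimizer. We also show that adding logarithmically many slices modulo one restores the guarantee of fresh noise with nearly linear storage.

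## 1 Introduction

An evolution strategy minimizes $f:\mathbb R^d\to\mathbb R$ by evaluating it at Gaussian perturbations of the current point and moving along a weighted average of the perturbations. In the distributed implementation of Salimans et al. (2017), all workers hold the same long Gaussian array, generated once. A perturbation is a slice of $d$ consecutive entries, so a worker can describe it by sending one offset. Mania et al. (2018) use the same device. Salimans et al. point out that the perturbations are no longer independent, and report that this did no harm in their experiments. To our knowledge it has remained open how long the table must be for the usual guarantees to survive.

There are two natural answers. A table with $N$ slices contains $N$ nearly orthogonal Gaussian vectors, which suggests that $N$ slightly larger than $d$ is enough. It contains only about $N/d$ independent ones, which suggests that $N$ must exceed $d^2$. For a model with millions of parameters, only the first table can be stored.

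We show that the first answer is correct at a fixed point and for smooth objectives, and that the second is correct for convex Lipschitz optimization. Our main result is a convex objective on which the iterates record fourth-order statistics of the table and are then pushed away from the minimizer by those same statistics. The resulting error matches an upper bound that makes no use of the overlapping slices. We then give a modified table that avoids the problem.

Section 2 reviews earlier work and Section 3 defines the sampling mechanism. Section 4 states the results and Section 5 discusses their limits. The three main theorems are proved in the Supplementary Material.

## 2 Related work

Two-point methods with fresh directions were analyzed by Duchi et al. (2015), Nesterov and Spokoiny (2017) and Shamir (2017). The optimal error after $T$ queries on convex Lipschitz problems in their stochastic two-point model is of order $LR\sqrt{d/T}$. Structured directions have been used to reduce variance or cost, including orthogonal ones (Choromanski et al., 2018) and low-rank ones (Sarkar et al., 2025). Li et al. (2023) reuse a perturbation within an unrolled episode. These analyses do not cover a fixed table used for the whole run.

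The slices of a table are the rows of a Gaussian Hankel matrix. Linear properties of such matrices are well understood (Meckes, 2007; Krahmer et al., 2014; Djehiche et al., 2021), and our Lemma 4.3 is of this known type. Our upper bound uses the decomposition of a dependent sum into independent color classes (Hoeffding, 1963; Janson, 2004). That argument is routine. The contribution is that its conclusion cannot be improved.

Reusing a table is a form of adaptive data analysis (Dwork et al., 2015). Amir et al. (2021) and Schliserman et al. (2025) make gradient descent overfit in stochastic convex optimization, the latter by encoding the training set in the iterate. We borrow the plan of first encoding the data and then exploiting it. In those works the sample distribution and the per-sample losses can be designed. Here the distribution is prescribed, and the only freedom is one deterministic convex function.

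Our modified table is a continuous version of the shifted-XOR construction from bounded-storage cryptography (Maurer, 1992; Dziembowski and Maurer, 2004). We analyze it by iterating a martingale moment inequality, as is usual for multi-indexed martingales (Fazekas, 2005).

## 3 Sampling mechanism

Throughout, $N\ge d\ge2$, and $C,c>0$ are absolute constants that may change from line to line. We write

$$K=N/d,\qquad \Lambda=\log N .$$

The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. We use their standard properties, Gaussian concentration and the Hanson–Wright inequality as in Vershynin (2018).

### 3.1 Noise tables

**Definition 3.1.** A *shared table* consists of independent $\mathcal N(0,1)$ variables $g_0,\dots,g_{N+d-2}$. Its directions are the slices $u_i=(g_i,\dots,g_{i+d-1})$ for $0\le i<N$.

**Definition 3.2.** A *$k$-fold table* consists of $k$ arrays $\theta^1,\dots,\theta^k$ of length $N+d-1$, with independent entries uniform on $[0,1)$. Its directions are indexed by $(i_1,\dots,i_k)\in\{0,\dots,N-1\}^k$ and have coordinates

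$$\Phi^{-1}\big((\theta^1_{i_1+j}+\dots+\theta^k_{i_k+j})\bmod 1\big),\qquad 0\le j<d,$$

where $\Phi$ is the standard normal distribution function.

**Remark 3.1.** In both tables, each individual direction has law $\mathcal N(0,I_d)$.

### 3.2 Search method

Fix a perturbation scale $\sigma>0$ and let

$$h_x(u)=\frac{f(x+\sigma u)-f(x-\sigma u)}{2\sigma},\qquad f_\sigma(x)=\mathbb E_{u\sim\mathcal N(0,I)}f(x+\sigma u).$$

If $f$ is $L$-Lipschitz, then $h_x(u)$ is odd and $L$-Lipschitz in $u$, and $(L/\sigma)$-Lipschitz in $x$. For Gaussian $u$ we have $\mathbb E\,h_x(u)u=\nabla f_\sigma(x)$ and $\|h_x(u)\|_{\psi_2}\le CL$.

The method has step size $\eta$ and population size $B\ge1$. It starts at $x_0=0$ and iterates

$$x_{t+1}=\Pi\Big(x_t-\frac\eta B\sum_{j=1}^B h_{x_t}(v_{t,j})\,v_{t,j}\Big).$$

Here $\Pi$ is the projection onto $\{\|x\|\le R\}$, and the $v_{t,j}$ are drawn independently and uniformly from the directions of the table. We put

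$$\bar x_T=\frac1T\sum_{t<T}x_t,\qquad \mathrm{err}=f(\bar x_T)-\min_{\|x\|\le R}f(x).$$

The *drift* $G(x)$ is the average of $h_x(u)u$ over all directions of the table. The following lemma is the standard analysis of stochastic gradient descent.

**Lemma 3.1.** *Let $f$ be convex and $L$-Lipschitz, and fix a table. Suppose that for all $\|x\|\le R$ we have $\|G(x)-\nabla f_\sigma(x)\|\le b$, and that the table average of $h_x(u)^2\|u\|^2$ is at most $CL^2d$. Then*

$$\mathbb E[\mathrm{err}\mid\text{table}]\le\mathcal E+2Rb,\qquad\text{where}\quad \mathcal E=\frac{R^2}{2\eta T}+C\eta L^2d+L\sigma\sqrt d .$$

*Proof.* Let $x^*$ minimize $f$ on the ball. Given $x_t$,

$$\mathbb E\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\eta\langle G(x_t),x_t-x^*\rangle+C\eta^2L^2d .$$

The inner product is at least $f_\sigma(x_t)-f_\sigma(x^*)-2Rb$. Sum over $t$, and use convexity and $f\le f_\sigma\le f+L\sigma\sqrt d$. ∎

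**Remark 3.2.** Fresh Gaussian directions satisfy the hypotheses with $b=0$, so $\mathcal E$ is the guarantee for fresh noise. For $\eta=R/(L\sqrt{dT})$ it is $O(LR\sqrt{d/T}+L\sigma\sqrt d)$.

## 4 Theoretical results

Unless stated otherwise, the table is a shared table.

### 4.1 Accuracy of the estimator at a fixed point

For fixed $x$ the drift is an unbiased estimator of $\nabla f_\sigma(x)$. We first show that its mean squared error is $O(L^2d/N)$. This is also the worst-case order for $N$ independent directions.

**Lemma 4.1.** *Let $h:\mathbb R^d\to\mathbb R$ be Lipschitz or polynomial, and let $I$ be a set of offsets. Then*

$$\mathbb E\Big\|\sum_{i\in I}\big(h(u_i)u_i-\mathbb E\,h(u)u\big)\Big\|^2\le d|I|\,\big(2\,\mathbb Eh^2+6\,\mathbb E\|\nabla h\|^2\big).$$

*In particular, $\mathbb E\|G(x)-\nabla f_\sigma(x)\|^2\le 8L^2d/N$ for every $L$-Lipschitz $f$ and every fixed $x$.*

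The idea is as follows. Each summand has squared norm of order $d$ and depends on about $2d$ others, so a direct estimate loses a factor of $d$. We therefore split $h(u)u$ into $\nabla h(u)$, whose norm does not grow with $d$, and a remainder that is a Gaussian divergence.

*Proof.* For a vector field $V$ in the Gaussian Sobolev space, $\delta(V)=\langle V(g),g\rangle-\operatorname{div}V(g)$ satisfies

$$\mathbb E\,\delta(V)^2\le\mathbb E\|V\|^2+\mathbb E\|DV\|_{\rm HS}^2$$

(Nualart, 2006, Proposition 1.3.1). For $0\le j<d$, take $V^j=\sum_{i\in I}h(u_i)e_{i+j}$. Then $\delta(V^j)$ is coordinate $j$ of $\sum_i(h(u_i)u_i-\nabla h(u_i))$. The vectors $e_{i+j}$ are distinct as $i$ varies, so

$$\mathbb E\,\delta(V^j)^2\le|I|\big(\mathbb Eh^2+\mathbb E\|\nabla h\|^2\big).$$

Slices at distance at least $d$ are independent, so

$$\mathbb E\Big\|\sum_i\big(\nabla h(u_i)-\mathbb E\nabla h\big)\Big\|^2\le2d|I|\,\mathbb E\|\nabla h\|^2 .$$

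Since $\mathbb E\,h(u)u=\mathbb E\nabla h$, the first claim follows. For the second, the Gaussian Poincaré inequality gives $\mathbb Eh_x^2\le L^2$. ∎

### 4.2 The overlap structure

The next lemma applies to arbitrary functions, with effective sample size $K$. When convenient, we extend the table by unused independent entries.

**Lemma 4.2.** *Let $\varphi$ be a function of at most $2d$ consecutive entries, with $\|\varphi\|_{\psi_1}\le A$. Let $\varphi_i$ be its value at offset $i$, and let $|I|\le N$. With probability at least $1-2e^{-t}$,*

$$\Big|\frac1N\sum_{i\in I}(\varphi_i-\mathbb E\varphi)\Big|\le CA\big(\sqrt{t/K}+t/K\big).$$

*Proof.* Color the offsets by their residue modulo $2d$. Terms of the same color are independent. Hölder's inequality over the colors gives

$$\mathbb E\exp\Big(\lambda\sum_i(\varphi_i-\mathbb E\varphi)\Big)\le\exp(C\lambda^2A^2dN)\qquad\text{for }|\lambda|\le c/(Ad).$$

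Apply Chernoff's bound. ∎

For the empirical covariance $\Sigma=N^{-1}\sum_iu_iu_i^\top$, no union bound over the sphere is needed.

**Lemma 4.3.** *For $t\ge\log(2d)$, with probability at least $1-e^{-t}$ we have $\|\Sigma-I\|\le C(\sqrt{t/K}+t/K)$.*

*Proof.* Let $N'=N+d-1$. Pad the table with zeros and include the $2(d-1)$ partial slices. The resulting sum of outer products, minus $N'I$, is a Toeplitz matrix with symbol

$$\sum_{|j-j'|<d}g_jg_{j'}\cos(\omega(j-j'))-N'.$$

The matrix of this quadratic form has operator norm at most $2d$ and squared Hilbert–Schmidt norm at most $2dN'$. By Hanson–Wright, the symbol is at most $C(\sqrt{dNt}+dt)$ in absolute value on a grid of $8d$ equally spaced frequencies, with probability at least $1-e^{-t}/2$. Bernstein's inequality for trigonometric polynomials extends this to all $\omega$ at the cost of a factor of 2.

The partial slices at the left end contribute a matrix of norm at most $\sup_\omega|\sum_{j<d-1}g_je^{\mathrm i\omega j}|^2$, and similarly at the right end. By the same grid argument, both are at most $Cdt$ with probability at least $1-e^{-t}/2$. Divide by $N$. ∎

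Write $\Gamma[\varphi]=N^{-1}\sum_i\varphi(u_i)u_i$, so that $G(x)=\Gamma[h_x]$. The Cauchy–Schwarz inequality gives

$$\|\Gamma[\varphi]\|^2\le\|\Sigma\|\cdot\frac1N\sum_i\varphi(u_i)^2. \tag{1}$$

This already settles the case of objectives that are nearly linear at scale $\sigma$.

**Proposition 4.1.** *Let $Cd\log d\le N\le e^{cd}$. With probability at least $1-1/d$, the following holds simultaneously for all $f$ with $\beta$-Lipschitz gradient. The unprojected method with $\eta=1/(32\beta d)$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E\big[\|\nabla f(x_t)\|^2\mid\text{table}\big]\le\frac{256\beta d\,(f(0)-\inf f)}T+17\beta^2\sigma^2d^2 .$$

*Proof.* With the stated probability, $\|\Sigma-I\|\le\frac12$ and all $\|u_i\|^2\le2d$. Put $p=\nabla f(x)$ and $b=\beta\sigma d$. Then $|h_x(u_i)-\langle p,u_i\rangle|\le b$, so (1) gives $\langle p,G(x)\rangle\ge\|p\|^2/4-2b^2$. The gradient estimate has second moment at most $8d\|p\|^2+4db^2$. By smoothness, one step decreases $\mathbb Ef$ by at least $\eta(\|p\|^2/8-33b^2/16)$. Sum over $t$. ∎

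### 4.3 Error bounds for convex Lipschitz objectives

Lemma 4.1 does not apply to $x_t$, because $x_t$ depends on the table. Before stating the main results, we outline how an objective can exploit this dependence.

- The cross-periodogram of two blocks of a slice supplies $n\asymp\min\{d,K\}$ uncorrelated features. Each changes slowly as the slice moves, so the table holds only about $K$ independent observations of them.
- A linear combination of these features can therefore have a spurious correlation of order $\sqrt{n/K}$ with another slowly changing statistic.
- A cubic term in $f$ makes the iterate accumulate coefficients for such a combination. This works because the same table entries appear at different positions in different slices.
- A second term reads the coefficients and turns the spurious correlation into a drift along an almost flat direction.
- The stored signal is much weaker than this drift. We protect it by storing it at high frequencies, where a slowly changing term has little effect.
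- A quadratic term makes the objective convex, at a logarithmic cost in the Lipschitz constant.

We begin with the upper bound.

**Theorem 4.1.** *Let $N\le e^d$ and $\ell=\log(N+R/\sigma)$. Fix a convex $L$-Lipschitz $f$. With probability at least $1-1/N$ over the table, for all $\eta,T,B$,*

$$\mathbb E[\mathrm{err}\mid\text{table}]\le\mathcal E+CLR\min\big\{1,\,d\sqrt{\ell/N}\big\}.$$

Our main theorem shows that the last term is necessary.

**Theorem 4.2.** *Let $N$ exceed an absolute constant, and suppose that*

$$\min\{d,K\}\ge\Lambda^{100},\qquad R/\sigma\ge4\sqrt d+\Lambda^4K^{3/2}.$$

*There is a convex $L$-Lipschitz $f:\mathbb R^d\to\mathbb R$, depending only on $d,N,L,R,\sigma$ and minimized at $x_0=0$, with the following property. For every $B$ and all $\eta,T$ satisfying*

$$\frac{NR}{LT}\le\eta\le\frac{\sigma}{LN^2\log(eT)},$$

*with probability at least $1-1/\Lambda$ over the table and the sampled offsets,*

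$$\min\{f(\bar x_T),f(x_T)\}-f(0)\ \ge\ \Lambda^{-82}\,LR\min\{1,d/\sqrt N\}.$$

*The same holds for the unprojected method.*

The two theorems combine as follows.

**Corollary 4.1.** *Let $N$ be large, $\min\{d,K\}\ge\Lambda^{100}$ and $N^2\le R/\sigma\le N^{10}$. Use the standard step size $\eta=R/(L\sqrt{dT})$ with any $T\ge N^{30}$. Then the worst-case error over convex $L$-Lipschitz objectives is $LR\min\{1,d/\sqrt N\}$, up to powers of $\log N$. With fresh noise the expected error is $O(LR/N)$.*

Indeed, these parameters satisfy the conditions of both theorems and give $\mathcal E=O(LR/N)$. In this range, relative accuracy $\delta$ is reached at table length $\widetilde\Theta(d^2/\delta^2)$. The proof of Theorem 4.1 gives the same bound if only $K$ disjoint slices are used, so the overlapping slices bring no polynomial gain in the worst case.

The quadratic length is a property of the shared table and can be avoided by reusing noise differently.

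**Theorem 4.3.** *Let $0<\delta\le\frac12$ and $\ell=\log(d(2+R/\sigma)/\delta)$. Use a $k$-fold table with $k\ge C\ell$ and $N\ge Cd\ell$. Fix an $L$-Lipschitz $f$. With probability at least $1-\delta$ over the table,*

$$\sup_{\|x\|\le R}\|G(x)-\nabla f_\sigma(x)\|\le\delta L,$$

*and, if $f$ is convex, $\mathbb E[\mathrm{err}\mid\text{table}]\le\mathcal E+2\delta LR$ for all $\eta,T,B$.*

This table stores $O(d\ell^2)$ numbers. A direction is described by $O(\ell)$ offsets and is computed with $O(d\ell)$ additions and $d$ evaluations of $\Phi^{-1}$.

## 5 Conclusions

A shared table of nearly linear length suffices for gradient estimation at a fixed point and for smooth optimization. For convex Lipschitz optimization its worst-case long-run relative error is $\widetilde\Theta(\min\{1,d/\sqrt N\})$. A $k$-fold table makes this error negligible with nearly linear storage.

The lower bound is asymptotic, and we have not optimized its logarithmic factors, so it does not predict failure at present-day problem sizes. It covers small step sizes and polynomially long runs. The required table length for short runs, and the effect of rank-based fitness shaping, remain open.

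---

# Supplementary Material

## 6 Proof of Theorem 4.1

We may assume $d^2\ell\le N$, since $\mathrm{err}\le2LR$. With probability at least $1-1/(2N)$, all slices satisfy $\|u_i\|^2\le Cd$.

Take a $(\sigma/N^2)$-net of points $x$ in the ball and a $\frac12$-net of unit vectors $v$. There are at most $e^{Cd\ell}$ pairs. The functions $h_x(u)\langle v,u\rangle$ and $h_x(u)^2$ have $\psi_1$-norms at most $CL$ and $CL^2$. Apply Lemma 4.2 with $t$ a large multiple of $d\ell$. With probability at least $1-1/(2N)$, at every net point,

$$\|G(x)-\nabla f_\sigma(x)\|\le CLd\sqrt{\ell/N},\qquad\frac1N\sum_ih_x(u_i)^2\le CL^2 .$$

Moving $x$ by $\sigma/N^2$ changes $h_x$ by at most $L/N^2$, so both bounds extend to the ball. Lemma 3.1 completes the proof. ∎

## 7 Proof of Theorem 4.2

Replacing $f(x)$ by $\frac{L\sigma}{6\Lambda}f(x/\sigma)$ reduces the theorem to $\sigma=1$ and $L=6\Lambda$. After this rescaling,

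$$\eta\log(eT)\le N^{-2},\qquad\eta T\ge\frac{NR}{6\Lambda},\qquad R\ge4\sqrt d+\Lambda^4K^{3/2}. \tag{2}$$

Let $D$ be the power of two in $(d/32,d/16]$, and put

$$n=\lfloor\min\{d,K\}/200\rfloor,\qquad\varepsilon=\sqrt{n/K}\asymp\min\{1,d/\sqrt N\}.$$

We will prove an error bound of $c\Lambda^{-80}\varepsilon R$, which suffices. We use without comment that $\Lambda$ is large, $\sqrt K\ge\Lambda^{50}$ and $\sqrt n\ge c\Lambda^{50}$.

### 7.1 The objective

For $0\le k\le7$, *block $k$* is the set of coordinates $[2kD,2kD+D)$. Let $y^k\in\mathbb R^D$ be the restriction of $y$ to it. For $1\le j\le n$, let $\omega_j=\pi/2+2\pi(j-1)/D\in[\pi/2,\pi)$, and define orthonormal vectors in $\mathbb R^D$ by

$$c_j(t)=\sqrt{2/D}\cos(\omega_jt),\qquad s_j(t)=\sqrt{2/D}\sin(\omega_jt).$$

Let $\xi\in\{\pm1\}^n$ be deterministic signs, to be chosen in Lemma 7.2. Define

$$\alpha_k(y)=\frac1{\sqrt D}\sum_ty^k_t,\qquad\nu(y)=\frac1{\sqrt n}\sum_j\xi_j\langle c_j,y^2\rangle,\qquad m_j(y)=\xi_j\langle c_j,y^3\rangle,$$

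$$W=\alpha_0\alpha_1\nu,\qquad Q_j(y)=\frac{\langle c_j,y^6\rangle\langle c_j,y^7\rangle+\langle s_j,y^6\rangle\langle s_j,y^7\rangle}{\sqrt2}.$$

The vector $m$ is the memory, $W$ writes to it, and the $Q_j$ are the slowly changing features. For Gaussian $u$, the $Q_j(u)$ are independent and centered, with variance one.

Put $\kappa=\Lambda^{-2}(nK)^{-1/2}$ and $\gamma=\varepsilon/R$. Let $H$ be the matrix that acts as a scalar on each of the following five orthogonal subspaces.

| Subspace | Directions | Scalar |
|---|---|---|
| $\mathcal S$ | those of $\alpha_0,\alpha_1,\nu,\alpha_5$ | $1$ |
| $\mathcal F$ | all $c_j,s_j$ in blocks 6 and 7 | $n^{-1/2}$ |
| $\mathcal M$ | those of $m_1,\dots,m_n$ | $\kappa^2$ |
| $\mathcal Z$ | that of $\alpha_4$ | $\gamma$ |
| $\mathcal O$ | the orthogonal complement of the others | $d^{-1/2}$ |

Let $\chi$ be an odd $C^2$ function with $\chi(t)=t$ for $|t|\le\Lambda^6$, and with $0\le\chi'\le1$, $|\chi''|\le1$ and $|\chi|\le2\Lambda^6$ everywhere. Let

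$$\rho(t)=\max_{|\lambda|\le\Lambda^6}\,(\lambda t-\lambda^2/2)$$

be the Huber function. It is even and $\Lambda^6$-Lipschitz, its derivative is 1-Lipschitz, and it equals $t^2/2$ for $|t|\le\Lambda^6$. Set $\mu_j(y)=n^{-1/2}\chi(\kappa m_j(y))$ and

$$f_0(y)=\tfrac12\langle y,Hy\rangle+\Lambda^{-2}W(y)+\Lambda^{-40}\rho\big(\alpha_5(y)+\langle\mu(y),Q(y)\rangle\big).$$

Let $\mathcal D$ be the compact convex set on which $\|Hy\|\le5\Lambda$ and every listed coordinate of $\mathcal S$ and $\mathcal F$ has absolute value at most $2\Lambda$.

**Lemma 7.1.** *On $\mathcal D$, the function $f_0$ is convex and $6\Lambda$-Lipschitz, and $f_0\ge\gamma\alpha_4^2/2$.*

*Proof.* The Hessian of $\Lambda^{-2}W$ is supported on $\mathcal S$ and has norm at most $4/\Lambda$, so $H$ dominates it.

Consider $\chi(\kappa m_j)Q_j$ as a function of $\kappa m_j$ and the four coordinates in $Q_j$. Its Hessian has norm at most $3\Lambda^6$. In these five variables the quadratic term has curvature at least $n^{-1/2}$, and different $j$ involve different variables. For $|\lambda|\le\Lambda^6$ we have $\Lambda^{-40}|\lambda|n^{-1/2}\cdot3\Lambda^6\le n^{-1/2}$.

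Hence $f_0-\gamma\alpha_4^2/2$ is a maximum over $\lambda$ of convex functions. Its value and gradient vanish at $0$, so it is nonnegative. The gradients of the three terms of $f_0$ have norms at most $5\Lambda$, $7$ and $C\Lambda^{-27}$. ∎

The objective is

$$f(y)=\min_{y'\in\mathcal D}\{f_0(y')+6\Lambda\|y-y'\|\}.$$

It is convex, nonnegative and $6\Lambda$-Lipschitz on $\mathbb R^d$. It agrees with $f_0$ on $\mathcal D$, and $f(0)=0$.

### 7.2 The spurious correlation

Define $w,r,\mu^*\in\mathbb R^n$ by

$$w=\frac1N\sum_iW(u_i)\,m(u_i),\qquad r=\frac1N\sum_i(\alpha_4\alpha_5Q)(u_i),\qquad\mu^*_j=\frac{\chi(-\sqrt{nK}\,w_j)}{\sqrt n}.$$

We will show that $\mu(x_t)$ approaches $\mu^*$, and that the drift along $\mathcal Z$ is then governed by $\langle\mu^*,r\rangle$.

Let $w_I,r_I$ denote the sums restricted to $i\in I$, still divided by $N$. We have $\mathbb E\,W(u)u=0$, and the functions $\alpha_4\alpha_5Q_j$ are centered and orthonormal. Lemma 4.1 and the independence of disjoint slices therefore give, for every unit vector $v$,

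$$\mathbb E\|\Gamma[W]\|^2\le\frac{20}K,\qquad\mathbb E\|w_I\|^2\le\frac{20d|I|}{N^2},\qquad\mathbb E\langle v,r_I\rangle^2\le\frac{2d|I|}{N^2}. \tag{3}$$

We also use hypercontractivity (Janson, 1997, Chapters 5 and 6). A vector $X$ of Gaussian polynomials of degree at most four satisfies

$$\mathbb E\|X\|^4\le C(\mathbb E\|X\|^2)^2,\qquad\mathbb P\big(\|X\|>t(\mathbb E\|X\|^2)^{1/2}\big)\le Ce^{-c\sqrt t}. \tag{4}$$

**Lemma 7.2.** *The signs $\xi$ can be chosen so that $\langle w,r\rangle\ge c\sqrt n/K$ with probability at least $1-C/n$.*

*Proof.* We first compute the mean. Let $S$ be the right shift on $\ell^2(\mathbb Z)$. For offsets $i,i'$ put $\Delta=i'+8D-i$. Blocks 4–7 of $u_{i'}$ occupy the table positions of blocks 0–3 of $u_i$, translated by $\Delta$. Consider

$$\mathbb E\big[(Wm_j)(u_i)\,(\alpha_4\alpha_5Q_j)(u_{i'})\big].$$

If $|\Delta|\ge D$, the leftmost of the eight blocks meets no other, and the expectation is zero. If $|\Delta|<D$, only corresponding blocks meet, and the expectation equals

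$$\frac{(1-|\Delta|/D)^2}{\sqrt{2n}}\sum_{j'}\xi_j\xi_{j'}\langle c_{j'},P_j^\Delta c_j\rangle ,$$

where $P_j^\Delta$ is the orthogonal projection onto the span of $S^\Delta c_j$ and $S^\Delta s_j$.

Averaging over uniform signs replaces the sum by $\|P_j^\Delta c_j\|^2\ge0$. The periodic extension of $c_j$, restricted to $[\Delta,\Delta+D)$, is a unit vector in the range of $P_j^\Delta$. Its inner product with $c_j$ is at least $1-2|\Delta|/D$. Thus every pair with $|\Delta|\le D/4$ contributes at least $c/\sqrt n$ for each $j$. There are at least $ND/4$ such pairs. Some deterministic $\xi$ therefore gives $\mathbb E\langle w,r\rangle\ge c\sqrt n/K$.

For the variance, cut the table into at most $K+2$ segments of length at most $d$, and fix one segment. Let $I$ be the offsets of the slices that meet it. Let $I'$ be the other offsets at distance less than $d$ from $I$, and let $I''$ be the rest. Then $|I|,|I'|\le2d$, and the slices in $I$ are independent of those in $I''$. The quantity $\langle w_{I^c},r_{I^c}\rangle$ does not depend on the segment, and

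$$\langle w,r\rangle-\langle w_{I^c},r_{I^c}\rangle=\langle w_I,r_{I''}\rangle+\langle w_{I''},r_I\rangle+\langle w_I,r_{I\cup I'}\rangle+\langle w_{I'},r_I\rangle .$$

By independence and (3), the first two terms have second moment at most $C/K^3$. By Cauchy–Schwarz, (3) and (4), the last two have second moment at most $Cn/K^4\le C/K^3$. The Efron–Stein inequality gives $\operatorname{Var}\langle w,r\rangle\le C/K^2$. Chebyshev's inequality finishes the proof. ∎

**Lemma 7.3.** *With probability at least $1-C/\Lambda^2$, all of the following hold.*

- *(a) All table entries and all of $\alpha_k(u_i)$, $\nu(u_i)$, $\langle c_j,u_i^k\rangle$, $\langle s_j,u_i^k\rangle$ have absolute value at most $\Lambda$.*
- *(b) $\|\Sigma-I\|\le\Lambda/\sqrt K$ and $\|w\|\le\|\Gamma[W]\|\le\Lambda/\sqrt K$.*
- *(c) $\langle\mu^*,r\rangle\le-c\varepsilon$.*
- *(d) $|\langle\mu^*,Q(u_i)\rangle|\le2\Lambda^5$ for every $i$.*

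*Proof.* Part (a) fails with probability at most $N^{-10}$, by Gaussian tails. Part (b) follows from Lemma 4.3, (3) and Markov's inequality.

For (c), (3) and (4) give $\|r\|_\infty\le\Lambda^3/\sqrt K$ except with probability $N^{-10}$. Since $|\chi(t)-t|\le t^2/\Lambda^6$,

$$\|\mu^*+\sqrt Kw\|_1\le\sqrt n\,K\|w\|^2/\Lambda^6\le\sqrt n/\Lambda^4 .$$

Hence $\langle\mu^*,r\rangle\le-\sqrt K\langle w,r\rangle+\varepsilon/\Lambda$, and Lemma 7.2 applies.

For (d), fix $i$ and let $I=\{i':|i'-i|<d\}$. Define $\mu'$ like $\mu^*$, with $w_{I^c}$ in place of $w$. It is independent of $u_i$. By (3) and (4), except with probability $N^{-10}$,

$$\|\mu^*-\mu'\|\le\sqrt K\|w_I\|\le\Lambda^3/\sqrt K,\qquad\|\mu'\|\le\sqrt K\|w_{I^c}\|\le\Lambda^3 .$$

By (a), $\|Q(u_i)\|\le\sqrt{2n}\Lambda^2$, so $|\langle\mu^*-\mu',Q(u_i)\rangle|\le\Lambda^5$. Given $\mu'$, the variable $\langle\mu',Q(u_i)\rangle$ has $\psi_1$-norm at most $C\|\mu'\|$. When $\|\mu'\|\le\Lambda^3$, its absolute value exceeds $\Lambda^5$ with probability at most $N^{-10}$. Take a union bound over $i$. ∎

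### 7.3 Uniform control of the reading term

Let $\mathcal K=\{\mu\in\mathbb R^n:\|\mu\|_\infty\le2\Lambda^6/\sqrt n\}$. This set contains $\mu^*$ and every $\mu(y)$. For $\mu\in\mathcal K$ and $|\tau|\le1$, define

$$Y_{\mu,\tau}=\tfrac12\Big[\rho\big(\tau+\langle\mu,Q\rangle+\alpha_5\big)-\rho\big(\tau+\langle\mu,Q\rangle-\alpha_5\big)\Big].$$

The properties of $\rho$ give

$$|Y_{\mu,\tau}|\le\Lambda^6|\alpha_5|,\qquad|Y_{\mu,\tau}-Y_{\mu',0}|\le|\alpha_5|\,|\tau+\langle\mu-\mu',Q\rangle|,\qquad Y_{0,0}=0. \tag{5}$$

By (a) and (d), $Y_{\mu^*,0}=\alpha_5\langle\mu^*,Q\rangle$ on every slice. Therefore (c) says that

$$\alpha_4(\Gamma[Y_{\mu^*,0}])\le-c\varepsilon. \tag{6}$$

We need a uniform version of Lemma 4.2.

**Lemma 7.4.** *Let $\Theta\subset[-N,N]^q$ with $q\le8n$, and let $\varphi_\theta$, $\theta\in\Theta$, be functions of $2d$ consecutive entries. Let $\mathcal G$ be an event on these entries, the same for all $\theta$, with $\mathbb P(\mathcal G^c)\le N^{-20}$. Suppose that*

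$$\mathbb E\varphi_\theta=0,\qquad\mathbb E\varphi_\theta^2\le N^{10},\qquad\|\varphi_\theta1_{\mathcal G}\|_{\psi_1}\le A,$$

*and that $\theta\mapsto\varphi_\theta$ is $N^{10}$-Lipschitz on $\mathcal G$. If $|I|\le N$, then with probability at least $1-N^{-10}$,*

$$\sup_\theta\Big|\frac1N\sum_{i\in I}\varphi_{\theta,i}\Big|\le C\Lambda\varepsilon A+N^{-2}.$$

*Proof.* The event $\mathcal G$ holds at all offsets in $I$ except with probability $N^{-19}$. Also, $|\mathbb E\varphi_\theta1_{\mathcal G}|\le N^{-5}$ by Cauchy–Schwarz. Take an $N^{-13}$-net of $\Theta$ with $e^{Cn\Lambda}$ points. Apply Lemma 4.2 to $\varphi_\theta1_{\mathcal G}$ at each of them, with $t$ a large multiple of $n\Lambda$. Finally use $n/K=\varepsilon^2\le1$. ∎

In both applications below, the polynomial bounds on the second moment and the Lipschitz constant are immediate from the definition of $Y$.

**Lemma 7.5.** *With probability at least $1-1/N$, the following hold for all $\mu,\mu'\in\mathcal K$ and $|\tau|\le1$.*

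- *(e) If $\delta\in\{2\Lambda^{-20},3\Lambda^6\}$ and $\|\mu-\mu'\|+|\tau|\le\delta$, then $|\alpha_4(\Gamma[Y_{\mu,\tau}-Y_{\mu',0}])|\le\Lambda^4\delta\varepsilon$.*
- *(f) $\|P_{\mathcal M\oplus\mathcal F}\,\Gamma[Y_{\mu,\tau}]\|\le\Lambda^{16}/\sqrt K$, where $P$ denotes orthogonal projection.*

*Proof.* For (e), take $\varphi=(Y_{\mu,\tau}-Y_{\mu',0})\alpha_4$ and $\mathcal G=\{|\alpha_4|,|\alpha_5|\le\Lambda\}$. The mean is zero because $Y$ does not involve block 4. By (5), Lemma 7.4 applies with $A=C\Lambda^2\delta$.

For (f), write $Y=Y_{\mu,\tau}$. Fix a block $k\in\{3,6,7\}$ and number the coordinates from its left end. It suffices to show that

$$|\langle v,\Gamma[Y]\rangle|\le C\Lambda^{15}/\sqrt K$$

for every unit vector $v$ in the span of the $c_j,s_j$ on that block.

*Step 1: writing $v$ as a sum of differences.* Since $|1-e^{-\mathrm i\omega_j}|\ge\sqrt2$, the vector $v$ is the cyclic difference of a vector $p$ in the same span with $\|p\|\le1$. Thus

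$$v=(I-S)p-p_{D-1}(e_0-e_D).$$

Let $b_l=l^{-1}1_{[0,l)}$. Then

$$b_l-b_{2l}=\tfrac12(I-S^l)b_l,\qquad e_0-e_D=(b_1-b_D)-S^D(b_1-b_D)+(I-S^D)b_D .$$

Telescope over $l=1,2,4,\dots,D/2$. This writes $v$ as a combination of $O(\Lambda)$ vectors $(I-S^l)p$, with coefficients in $[-1,1]$. In one of them $l=1$ and $p$ ranges over a $2n$-dimensional unit ball. In the others, $p$ is a fixed translate of $b_l$. In every case,

$$l\le D,\qquad\sqrt l\,\|p\|\le1,\qquad l\,\|p\|_1\le D,$$

and both $p$ and $S^lp$ are supported in $[0,2D)$, hence outside block 5.

*Step 2: summation by parts.* Since $\langle S^lp,u_i\rangle=\langle p,u_{i+l}\rangle$,

$$\langle(I-S^l)p,\Gamma[Y]\rangle=\frac1N\sum_{i<N-l}\big(Y(u_{i+l})-Y(u_i)\big)\langle p,u_{i+l}\rangle+\text{boundary terms}.$$

On event (a), the $2l$ boundary terms total at most $2l\Lambda^8\|p\|_1/N\le\Lambda^8/K$ in absolute value. Each summand has mean $\mathbb E\,Y(u)\langle(I-S^l)p,u\rangle$. This is zero, because negating all coordinates outside block 5 leaves $Y$ unchanged.

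*Step 3: the increments of $Y$ are small.* Define

$$X^k_j(i)=\sqrt{2/D}\sum_{t=i+2kD}^{i+2kD+D-1}e^{\mathrm i\omega_jt}g_t,\qquad\text{so that}\qquad Q_j(u_i)=\tfrac1{\sqrt2}\operatorname{Re}\big(X^6_j(i)\overline{X^7_j(i)}\big).$$

Let $\partial$ denote the increment from offset $i$ to offset $i+l$. The Gaussian variables $\partial X^6_j$, $\partial X^7_j$ and $\partial\alpha_5$ have second moment at most $4l/D$. Let $\mathcal G$ be the event that all of them have modulus at most $\Lambda\sqrt{l/D}$. Then $\mathbb P(\mathcal G^c)\le N^{-20}$. We have

$$\sqrt2\,\partial\langle\mu,Q\rangle=\sum_j\mu_j\operatorname{Re}\big(\partial X^6_j\,\overline{X^7_j(i+l)}\big)+\sum_j\mu_j\operatorname{Re}\big(X^6_j(i)\,\overline{\partial X^7_j}\big).$$

In each sum the increments are independent of the other factors, because $l\le D$ and the blocks are separated by gaps of length $D$. Given its increments, each sum is a centered Gaussian. When the increments obey the bound defining $\mathcal G$, its variance is at most $\|\mu\|^2\Lambda^2l/D\le4\Lambda^{14}l/D$.

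Since $\rho$ is $\Lambda^6$-Lipschitz, $\|1_{\mathcal G}\,\partial Y\|_{\psi_2}\le C\Lambda^{13}\sqrt{l/D}$. Lemma 7.4 therefore applies to the summands in Step 2 with $A=C\Lambda^{13}/\sqrt D$. As $\varepsilon/\sqrt D\le1/\sqrt K$, each of the $O(\Lambda)$ differences contributes at most $C\Lambda^{14}/\sqrt K$. ∎

### 7.4 The trajectory

Fix a table satisfying (a)–(f). Call $x$ *admissible* if

$$\|Hx\|\le\Lambda^{-30}\qquad\text{and}\qquad\|P_{\mathcal F}Hx\|\le1/\sqrt K.$$

Put $F(x)=G(x)-Hx$.

**Lemma 7.6.** *Every admissible $x$ lies in $\mathcal D$ and satisfies*

$$\|F(x)\|\le3\Lambda^{-33},\qquad\|P_{\mathcal F}F(x)\|\le\frac1{2\sqrt K}, \tag{7}$$

$$\|m(F(x))-\Lambda^{-2}w\|\le\frac{2\Lambda^{-24}}{\sqrt K},\qquad|\alpha_4(F(x))|\le\Lambda^{-29}\varepsilon. \tag{8}$$

*If moreover $\|\mu(x)-\mu^*\|\le\Lambda^{-20}$, then $\alpha_4(F(x))\le-c\Lambda^{-40}\varepsilon$.*

*Proof.* Admissibility gives $\|P_{\mathcal S}x\|\le\Lambda^{-30}$ and $\|P_{\mathcal F}x\|\le\varepsilon$. By (a), $\|Hu_i\|\le4\Lambda$. Hence $x$ and all $x\pm u_i$ lie in $\mathcal D$, and $h_x(u_i)$ can be computed from $f_0$.

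The first two terms of $f_0$ contribute exactly

$$\langle Hx+\Lambda^{-2}\nabla W(x),u\rangle+\Lambda^{-2}W(u)$$

to $h_x(u)$. Here $\nabla W(x)\in\mathcal S$ has norm at most $\Lambda^{-60}$.

For the third term, put $\mu=\mu(x)$ and $\tau=\alpha_5(x)+\langle\mu,Q(x)\rangle$. Then $|\tau|\le\Lambda^{-30}+2\Lambda^6\varepsilon^2/\sqrt n\le\Lambda^{-20}$. Replacing $\mu(x\pm u_i)$ by $\mu$ changes the argument of $\rho$ by at most

$$n\cdot n^{-1/2}\kappa\Lambda\cdot6\Lambda^2=6\Lambda/\sqrt K.$$

Moreover,

$$\langle\mu,Q(x\pm u)\rangle=\langle\mu,Q(x)\rangle+\langle\mu,Q(u)\rangle\pm\langle q,u\rangle$$

for a vector $q$ with $\|q\|\le\|\mu\|_\infty\|P_{\mathcal F}x\|\le2\Lambda^6/\sqrt K$. On the slices, the third term therefore contributes $\Lambda^{-40}Y_{\mu,\tau}(u)$, up to an error of at most $\Lambda^{-34}(6\Lambda/\sqrt K+|\langle q,u\rangle|)$.

Apply (b) to the linear terms and (1) to this error. We obtain

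$$F(x)=\Lambda^{-2}\nabla W(x)+\Lambda^{-2}\Gamma[W]+\Lambda^{-40}\Gamma[Y_{\mu,\tau}]+E,\qquad\|E\|\le\Lambda^{-27}/\sqrt K .$$

By (1) and (5), $\|\Gamma[Y_{\mu,\tau}]\|\le2\Lambda^7$, which gives the first bound in (7). The second bound in (7) and the first in (8) follow from (b), (f) and $m(\Gamma[W])=w$.

Finally,

$$|\alpha_4(F(x))-\Lambda^{-40}\alpha_4(\Gamma[Y_{\mu,\tau}])|\le1/\sqrt K\le\Lambda^{-49}\varepsilon .$$

Part (e) with $\mu'=0$ and $\delta=3\Lambda^6$ gives the second bound in (8). Part (e) with $\mu'=\mu^*$ and $\delta=2\Lambda^{-20}$, together with (6), gives the last claim. ∎

We can now finish the proof of Theorem 4.2.

*Sampling noise.* Let $\zeta_t$ be the gradient estimate at step $t$ minus $G(x_t)$. Given the table, these are martingale differences. Since $f$ is globally $6\Lambda$-Lipschitz, $\|\zeta_t\|\le12\Lambda^3d$.

For each of the five subspaces, with projection $P$ and scalar $a\le1$, define the weights $\pi_{t,t'}=\eta a(1-\eta a)^{t-1-t'}$ for $0\le t'<t$. They sum to $1-(1-\eta a)^t$, and their squares sum to at most $\eta$.

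A Hilbert-space martingale with increments bounded by $b_j$ exceeds $z$ in norm with probability at most $2\exp(-z^2/(2\sum_jb_j^2))$ (Pinelis, 1994). So with probability at least $1-1/N$, for all $t\le T$ and all five subspaces,

$$\Big\|\sum_{t'<t}\pi_{t,t'}P\zeta_{t'}\Big\|\le12\Lambda^3d\sqrt{2\eta\log(10TN)}\le\frac{\Lambda^{-40}}{\sqrt K}, \tag{9}$$

where we used (2). We assume (9) from now on.

*The iterates stay admissible.* The point $x_0=0$ is admissible. Suppose that $x_0,\dots,x_{t-1}$ are admissible and that $\Pi$ has not acted so far. Before projection, the next iterate satisfies

$$PHx_t=-\sum_{t'<t}\pi_{t,t'}P\big(F(x_{t'})+\zeta_{t'}\big) \tag{10}$$

in each subspace. By (7) and (9), it is admissible. By (8), (9) and (b),

$$\|m(x_t)\|\le\frac1{\kappa^2\sqrt K}=\Lambda^4n\sqrt K\le\frac R{200},\qquad|\alpha_4(x_t)|\le2\Lambda^{-29}R. \tag{11}$$

Its other three components have total norm at most $\sqrt d+2$. Thus $\|x_t\|<R$ by (2), and $\Pi$ does not act. By induction, (10) and (11) hold for all $t\le T$, with or without projection.

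*The memory is written.* Let $t_0=\lceil T/\Lambda^{13}\rceil$. We have $\kappa^{-2}\le\Lambda^4N$ and $\gamma^{-1}\le R\sqrt K$. Therefore (2) gives

$$\eta\kappa^2t_0\ge\Lambda,\qquad\eta\gamma t_0\ge\Lambda .$$

For $t\ge t_0$, equations (8)–(10) give $\|\kappa^2m(x_t)+\Lambda^{-2}w\|\le4\Lambda^{-24}/\sqrt K$. Since $\chi$ is 1-Lipschitz,

$$\|\mu(x_t)-\mu^*\|\le\frac{\|\kappa^2m(x_t)+\Lambda^{-2}w\|}{\kappa\sqrt n}\le4\Lambda^{-22}\le\Lambda^{-20}.$$

*The iterates leave the minimizer.* By Lemma 7.6, $\alpha_4(F(x_{t'}))\le-c\Lambda^{-40}\varepsilon$ for all $t'\ge t_0$. Let $t\ge2t_0$. In the $\mathcal Z$-component of (10), the times $t'\ge t_0$ carry total weight at least $1-1/N$. The remaining times are controlled by (8), and the noise by (9). Dividing by $\gamma=\varepsilon/R$ gives

$$\alpha_4(x_t)\ge c\Lambda^{-40}R\qquad\text{for }2t_0\le t\le T .$$

The first $2t_0$ iterates form a fraction at most $3\Lambda^{-13}$ of the run. By (11), they change the average of $\alpha_4$ by at most $6\Lambda^{-42}R$. So $\alpha_4(\bar x_T)\ge c\Lambda^{-40}R$ as well.

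Both $x_T$ and $\bar x_T$ lie in $\mathcal D$. By Lemma 7.1, the value of $f$ at each is at least

$$\tfrac\gamma2\big(c\Lambda^{-40}R\big)^2\ge c\Lambda^{-80}\varepsilon R.$$

The total failure probability is at most $C/\Lambda^2+2/N\le1/\Lambda$. ∎

## 8 Proof of Theorem 4.3

**Lemma 8.1.** *Let $p\ge2$, and let $\bar\varphi$ be the average of $\varphi$ over all directions of a $k$-fold table. Then, with $u\sim\mathcal N(0,I)$,*

$$\|\bar\varphi-\mathbb E\varphi(u)\|_{L^p}\le2d\,(p/N)^{k/2}\,\|\varphi(u)\|_{L^p}.$$

*Proof.* Write $\varphi-\mathbb E\varphi=\sum_{j<d}\varphi^{(j)}$, where $\varphi^{(j)}$ is the Doob martingale difference for revealing coordinate $j$ after coordinates $0,\dots,j-1$. Then $\|\varphi^{(j)}\|_{L^p}\le2\|\varphi\|_{L^p}$.

Fix $j$ and an array $q\le k$. Condition on all other arrays and on the entries of array $q$ before position $i_q+j$. For the direction indexed by $(i_1,\dots,i_k)$, coordinates $0,\dots,j-1$ are then determined, while coordinate $j$ is standard Gaussian. Thus the values of $\varphi^{(j)}$ form a martingale difference sequence in $i_q$. The filtration does not depend on the other offsets, so the same is true after summing over any of them.

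Martingale differences satisfy $\|\sum_iZ_i\|_{L^p}^2\le(p-1)\sum_i\|Z_i\|_{L^p}^2$ (Rio, 2009). Apply this once for each of the $k$ offsets. The sum of $\varphi^{(j)}$ over all directions then has $L^p$-norm at most $(pN)^{k/2}\|\varphi^{(j)}\|_{L^p}$. Divide by $N^k$ and sum over $j$. ∎

Take a $(c\sigma\delta^2/d^2)$-net of points $x$ in the ball and a $\frac12$-net of unit vectors $v$. Consider the functions

$$\frac{h_x(u)\langle v,u\rangle}{L},\qquad\frac{h_x(u)^2\|u\|^2}{L^2d}.$$

There are at most $e^{C_1d\ell}$ of them, for an absolute constant $C_1\ge1$. Put $p=2C_1d\ell$. Each function has $L^p$-norm at most $Cp^2$, and those of the second kind have mean at most $C$.

If the constant in the theorem is large enough, then $N\ge4p$. By Lemma 8.1 and Markov's inequality, each table average is within $Cdp^22^{-k}\le\delta/4$ of its mean, except with probability $e^{-p}$. By a union bound, all these estimates hold with probability at least $1-\delta/2$. At every net point we then have $\|G(x)-\nabla f_\sigma(x)\|\le\delta L/2$, and the table average of $h_x(u)^2\|u\|^2$ is at most $CL^2d$.

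With probability at least $1-\delta/2$, the table average of $1+\|u\|^3$ is at most $Cd^{3/2}/\delta$. On this event, the inequalities

$$|h_x(u)-h_{x'}(u)|\le L\|x-x'\|/\sigma,\qquad|h_x(u)|\le L\|u\|$$

extend both estimates to the whole ball, with $\delta L$ in place of $\delta L/2$. This proves the first claim of the theorem, and Lemma 3.1 gives the second. ∎
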